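\documentclass{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\est}{{\hat{\theta}}}
\newcommand{\lpr}{\underline{P}}
\newcommand{\upr}{\overline{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The price of coherence in imprecise Monte Carlo simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Monte Carlo estimates of lower previsions are normally built as lower
  envelopes of weighted sample means, so that the estimate is itself
  coherent. We determine what can be lost through this restriction, for
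  arbitrary credal sets. With independent samples, the price is quadratic.
  If any estimator has worst-case error $\epsilon$ with $n$ evaluations of
  the gamble, then a screened form of self-normalised importance sampling
  has error $14\epsilon$ with $n^2$ evaluations, up to logarithms and a
  power of $\epsilon$. No Glivenko-Cantelli condition is needed, and the
  exponent two is optimal. With dependent samples, the price can be
  infinite. We exhibit a lower prevision that has a bounded unbiased
  estimator, but for which the error of coherent estimators stays bounded
  away from zero, whatever the number of evaluations. For sampling along
  the orbits of a group, we show that coherence is always attainable if
  and only if the group is amenable.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Most simulation methods for lower previsions share one design. The gamble is
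evaluated at random points, a collection of weighted means of these values is
formed, and the smallest mean is reported. \emph{Two-level Monte Carlo
sampling}, \emph{random set sampling} and \emph{imprecise importance sampling}
are all of this kind
\cite{oberguggenberger2009,moral1996,oneill2009,troffaes2017}.

Troffaes \cite{troffaes2018} set up a general theory of such envelopes. He
proved consistency for envelopes of sample means under a Glivenko-Cantelli
condition. He also observed that self-normalised weights make the estimate a
coherent lower prevision for every realisation of the sample, which is what
decision rules require. The consistency of the self-normalised envelope was
left open. Decadt, de Cooman and De Bock \cite{decadt2019} gave further
sufficient conditions for the consistency of envelopes, and an example where
it fails. In the language of risk measures, Aichele et al.\
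\cite{aichele2025} characterised the estimators that are coherent, and studied
their consistency with emphasis on spectral risk measures; see also
\cite{kania2026}.

These works start from an envelope and ask when it is accurate. When it is
not, they do not tell us whether to blame the credal set or the design. We
therefore ask the converse question. \emph{If a lower prevision can be
estimated by simulation at all, can it be estimated coherently, and at what
cost?} We measure cost by the number of evaluations of the gamble, and accuracy
by the worst-case error over gambles with values in $[0,1]$. We know of no
earlier treatment of this question.

Our first result concerns independent samples from a reference distribution.
Here the answer is yes, for every credal set. Whatever can be done with $n$
evaluations can be done by self-normalised importance sampling with about $n^2$
evaluations, provided that we truncate the weights and discard part of the
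credal set after seeing the sample points (Theorem~\ref{thm:main}). So this
estimator can be made uniformly consistent exactly when any estimator based on
such samples can. The square is necessary, already for a normal distribution
with an imprecise mean (Theorem~\ref{thm:sharp}).

Our second result is that the answer is no for dependent samples. For a credal
set given by constraints on two marginals, any accuracy can be reached by
simulation, yet no coherent estimator does appreciably better than always
reporting $1/2$ (Theorem~\ref{thm:marginal}). On finite spaces, this separates
a constant number of evaluations from a number linear in the size of the space.
The obstruction is the one behind the Banach-Tarski paradox: for sampling along
the orbits of a group, it occurs precisely when the group is not amenable
(Theorem~\ref{thm:amenable}). It can occur even when the lower prevision has an
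ordinary unbiased estimator (Theorem~\ref{thm:unbiased}).

Several ideas come from other fields. The first result rests on a subsampling
bound for optimisation problems involving many variables at once. Blanc and
Valiant \cite{blanc2025} proved such a bound with polynomial dependence on the
number of variables; see also \cite{bernasconi2026}, and \cite{carenini2026}
for a related use in property testing. In our argument, the bound of
\cite{blanc2025} would give $n^4$ evaluations. We reach $n^2$ by erasing a
small fraction of the values, which monotonicity allows. For the second result,
we use the fixed-end coupling on trees, due to Lalley and developed by Mester
\cite{mester2013}, and the principle that matching problems can be solved
approximately by local computation \cite{parnas2007,nguyen2008}.

Independent samples are treated in \cref{sec:independent}, and dependent
samples in \cref{sec:dependent}. \Cref{sec:conclusion} concludes.

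\section{Coherent Estimation from Independent Samples}
\label{sec:independent}

We first fix what we mean by an estimator. We then prove the subsampling bound,
use it to make an arbitrary estimator coherent, and show by example that the
resulting sample size has the right order. Throughout, $C$ denotes a universal
constant whose value may change from line to line.

\subsection{Estimators and Their Error}

Let $\cX$ be a standard Borel space. A gamble is a bounded Borel function on
$\cX$. Given probability measures $P_t$, $t\in\cT$, let
\begin{equation}
  \lpr(f)\coloneqq\inf_{t\in\cT}P_t(f),
  \qquad
  \upr(f)\coloneqq\sup_{t\in\cT}P_t(f)=1-\lpr(1-f).
\end{equation}
For measurability, we take $\cT$ to be countable. This covers every family that
has densities with respect to a common $\sigma$-finite measure, because such a
family has a countable subfamily that is dense in total variation.

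A functional $L$ on the gambles is a \emph{coherent lower prevision} if it is
superadditive, positively homogeneous, and satisfies $L(f)\ge\inf f$
\cite{walley1991}. It is then concave and monotone, and $L(f+c)=L(f)+c$ for all
constants $c$.

\begin{definition}
  An \emph{estimator with $n$ evaluations} draws a random seed $\omega$, and
  evaluates $f$ at $n$ points, each a measurable function of $\omega$ and the
  values seen so far. It returns a measurable function $\est(\omega,f)$ of
  $\omega$ and the $n$ values. Its \emph{error} is
  \begin{equation}
    \sup_{0\le f\le 1}E\bigl|\est(\omega,f)-\lpr(f)\bigr|.
  \end{equation}
  It is a \emph{$q$-sample estimator} if the seed consists of an i.i.d.\ sample
  from the probability measure $q$, possibly with further independent
  randomness, and $f$ is evaluated at the sample points. It is \emph{coherent}
  (or concave, or monotone) if $\est(\omega,\cdot)$ is so for every $\omega$.
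\end{definition}

The estimator may use full knowledge of the credal set. A bound on the error is
what we need in order to fix a sample size when nothing is known about $f$
except its range. The next lemma identifies the coherent estimators with the
design described in \cref{sec:intro}.

\begin{lemma}\label{lem:rigid}
  Let $S(\omega)$ be the set of points that an estimator visits when $f=0$. If
  the estimator is concave, then $\est(\omega,f)$ depends on $f$ only through
  its values on $S(\omega)$. If it is coherent, then $\est(\omega,\cdot)$ is a
  lower envelope of weighted means of these values.
\end{lemma}
\begin{proof}
  If $g$ vanishes on $S(\omega)$, then $\est(\omega,\lambda g)=\est(\omega,0)$
  for all real $\lambda$. Hence
  \begin{equation}
    \est(\omega,f+\lambda g)\ge\tfrac12\est(\omega,2f)+\tfrac12\est(\omega,0).
  \end{equation}
  A concave function of $\lambda\in\reals$ that is bounded below is constant.
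  The last claim is the lower envelope theorem \cite[Section~3.3]{walley1991}
  on the finite set $S(\omega)$.
\end{proof}

\subsection{A Subsampling Bound}

Let $\cY$ be a finite set of at least two labels, with a distinguished label
$*$. For measurable $B\colon(\cX\times\cY)^r\to[-1,1]$ and a probability measure
$\mu$ on $\cX\times\cY$, write $B[\mu]\coloneqq\int B\dd\mu^r$. We denote by
$\rho\otimes\kappa$ the joint law given by a measure $\rho$ on $\cX$ and a
Markov kernel $\kappa$ from $\cX$ to $\cY$. Fix $0<\epsilon\le1/2$. For
$x\in\cX^N$ and $y\in\cY^N$, let
\begin{equation}\label{eq:mu}
  \mu_{x,y}\coloneqq\frac1N\sum_{i=1}^N
  \bigl((1-\epsilon)\delta_{(x_i,y_i)}+\epsilon\delta_{(x_i,*)}\bigr).
\end{equation}
This is the empirical measure, with each label erased with probability
$\epsilon$. The next theorem says that little is gained by choosing the labels
after seeing the sample.

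\begin{theorem}\label{thm:subsample}
  If $X=(X_1,\dots,X_N)$ is an i.i.d.\ sample from $q$, then
  \begin{equation}
    E\Bigl(\max_{y\in\cY^N}B[\mu_{X,y}]\Bigr)
    \le\sup_\kappa B[q\otimes\kappa]
    +C\,\frac{r\log^2(N|\cY|)}{\sqrt{\epsilon N}}.
  \end{equation}
\end{theorem}

For the proof, define
\begin{equation}
  \Phi(\rho,c)\coloneqq\sup_\kappa
  B\bigl[\rho\otimes(c\kappa+(1-c)\delta_*)\bigr],
\end{equation}
and let $\Psi(\rho)$ be the average of $\Phi(\rho,c)$ over
$c\in[1-\epsilon,1-\epsilon/2]$. Note that $\Phi$ is non-decreasing in $c$,
because the set of kernels $c\kappa+(1-c)\delta_*$ grows with $c$. We first
compare a finite set with a random half of it.

\begin{lemma}\label{lem:halving}
  Let $\cX=\{1,\dots,M\}$ with $M$ even. Let $\sigma$ be uniformly distributed
  on the vectors in $\{-1,1\}^M$ with sum zero. Put
  $\rho_s(i)\coloneqq(1+s\sigma_i)/M$ and $\ell\coloneqq\log(12M|\cY|)$. Then
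  \begin{equation}
    E(\Psi(\rho_1))\le\Psi(\rho_0)+Cr\ell^2/\sqrt{\epsilon M}.
  \end{equation}
\end{lemma}

We use the empirical Bernstein inequality \cite[Theorem~1]{audibert2009}. For
$K$ i.i.d.\ variables in an interval of length $b$, with sample variance $V$
(normalised by $K$), it states that the sample mean lies within
$\sqrt{2V\ell/K}+3b\ell/K$ of the expectation with probability at least
$1-3e^{-\ell}$.

\begin{proof}
  For functions on $\cX$, let $\langle\cdot,\cdot\rangle$ be the inner product,
  and $\|\cdot\|$ the standard deviation, under the uniform distribution.

  \emph{Step 1: smoothing.}
  Let $k\coloneqq2r$. Replace $B$ by the symmetric function of $k$ variables
  that averages $B$ over all ordered choices of $r$ of them. This leaves
  $B[\mu]$ unchanged. Under any $\mu^k$, the part of order $j\ge1$ in its
  Hoeffding decomposition \cite{hoeffding1948} has variance
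  $v_j\binom rj/\binom kj\le2^{-j}v_j$. Here the $v_j$ are the corresponding
  variances for the symmetrisation of the original $B$, so $\sum_jv_j\le1$. A
  fraction $j/k$ of the terms of order $j$ involve the first variable.
  Therefore, with $W\sim\mu^{k-1}$,
  \begin{equation}\label{eq:influence}
    \int m\dd\mu\le\frac1k,
    \quad\text{where}\quad
    m(z)\coloneqq E\Bigl(\bigl(B(z,W)-\textstyle\int B(z',W)\dd\mu(z')\bigr)^2\Bigr).
  \end{equation}

  \emph{Step 2: derivatives.}
  Fix $\sigma$. The function $F(s,c)\coloneqq\Phi(\rho_s,c)$ is the maximum of a
  polynomial in $(s,c,\kappa)$ over a compact set of kernels. So it is
  Lipschitz, and differentiable almost everywhere. Fix a point of
  differentiability with $0<s<1$ and $1-\epsilon<c<1-\epsilon/2$. Let $\kappa$ be
  a maximiser, and let $\mu\coloneqq\rho_s\otimes(c\kappa+(1-c)\delta_*)$. The
  gradient of $B[\cdot]$ at $\mu$ is $g(z)\coloneqq kE(B(z,W))$. Put
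  \begin{equation}
    u(i)\coloneqq g(i,*),\qquad v(i)\coloneqq\max_yg(i,y)-g(i,*)\ge0.
  \end{equation}
  By first order optimality, $\kappa(\cdot|i)$ is supported on the maximisers of
  $g(i,\cdot)$. The derivatives of $F$ are those of the polynomial with $\kappa$
  held fixed, since the latter touches $F$ from below. Hence
  \begin{equation}\label{eq:derivatives}
    \partial_sF=\langle\sigma,u+cv\rangle,
    \qquad
    \partial_cF=\sum_i\rho_s(i)v(i)\ge(1-s)\langle1,v\rangle.
  \end{equation}

  \emph{Step 3: approximating $u$ and $v$.}
  Let $D_{i,y}(W)\coloneqq B((i,y),W)-B((i,*),W)$. Given $W_1,\dots,W_K$ in
  $(\cX\times\cY)^{k-1}$, let $\bar D_{i,y}$ and $V_{i,y}$ be the sample mean and
  variance of the $D_{i,y}(W_j)$. Put
  $R_{i,y}\coloneqq\sqrt{2V_{i,y}\ell/K}+12\ell/K$ and
  \begin{equation}
    \hat u(i)\coloneqq\frac kK\sum_{j=1}^KB((i,*),W_j),
    \qquad
    \hat v(i)\coloneqq k\max_y(\bar D_{i,y}-R_{i,y})^+.
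  \end{equation}
  Let $\cA_K$ be the set of all $\hat u$ and $\hat v$ that can arise in this
  way. It has at most $e^{kK\ell}$ elements, and it does not depend on $\sigma$,
  $s$ or $c$. We claim that $\|u\|,\|v\|\le H$, and that $u$ and $v$ both lie
  within $H/\sqrt K$ of $\cA_K$, where
  \begin{equation}
    H^2\coloneqq Ck\ell\,\frac{1/\epsilon+\partial_cF}{1-s}.
  \end{equation}

  Let $a\coloneqq(1-s)\epsilon/2$, so that
  $\mu(i,y)\ge\frac aM(\kappa(y|i)+\delta_*(y))$. Let $y_i$ minimise $m(i,\cdot)$
  on the support of $\kappa(\cdot|i)$. By \cref{eq:influence},
  \begin{equation}
    \frac1M\sum_i\bigl(m(i,y_i)+m(i,*)\bigr)\le\frac1{ak},
    \quad\text{so}\quad
    \frac1M\sum_iE(D_{i,y_i}^2)\le\frac2{ak}.
  \end{equation}
  Draw the $W_j$ independently from $\mu^{k-1}$. Because $\|\cdot\|$ ignores
  additive constants, the first inequality gives $\|u\|^2\le k/a$ and
  $E\|\hat u-u\|^2\le k/(aK)$. This proves the claim for $u$.

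  Because $v(i)=kE(D_{i,y_i})$, the second inequality gives $\|v\|^2\le2k/a$.
  With probability at least $3/4$, we have
  $|\bar D_{i,y}-E(D_{i,y})|\le R_{i,y}$ for all $i$ and $y$. In that case
  $0\le v(i)-\hat v(i)\le\min\{v(i),2kR_{i,y_i}\}$. Using
  $\min\{v,\alpha+\beta\}^2\le2\alpha^2+2v\beta$, we find
  \begin{equation}
    (v(i)-\hat v(i))^2\le\frac{k\ell}K\bigl(16kV_{i,y_i}+48v(i)\bigr).
  \end{equation}
  By Markov's inequality, the average of $V_{i,y_i}$ over $i$ is at most
  $4/(ak)$ with probability at least $1/2$. So, with positive probability,
  $\|v-\hat v\|^2\le\frac{k\ell}K(64/a+48\langle1,v\rangle)$. The claim for $v$
  now follows from \cref{eq:derivatives}.

  \emph{Step 4: chaining.}
  We can generate $\sigma$ by pairing the points at random, and giving each pair
  opposite signs by an independent coin. Conditioning on the pairing shows that
  \begin{equation}
    E\bigl(\exp(\lambda\langle\sigma,h\rangle)\bigr)\le\exp(\lambda^2\|h\|^2/M)
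  \end{equation}
  for every fixed $h$. Let $K$ run through $1,2,4,\dots$, up to the first value
  that is at least $M$, and put $\cA_{1/2}\coloneqq\{0\}$. Let $\xi_K$ be the
  maximum of $|\langle\sigma,h-h'\rangle|/\|h-h'\|$ over $h\in\cA_K$ and
  $h'\in\cA_{K/2}$, with $0/0=0$. The usual bound on the maximum of sub-Gaussian
  variables gives $E(\xi_K)\le C\sqrt{kK\ell/M}$. Hence
  \begin{equation}
    \xi\coloneqq\frac1{\sqrt M}+3\sum_K\frac{\xi_K}{\sqrt K}
    \quad\text{satisfies}\quad
    E(\xi)\le C\ell^{3/2}\sqrt{k/M}.
  \end{equation}
  Telescope along the approximations from Step~3, and use
  $|\langle\sigma,h\rangle|\le\|h\|$ for the last remainder. This gives
  $|\langle\sigma,u\rangle|\le H\xi$ and $|\langle\sigma,v\rangle|\le H\xi$.

  So $\partial_sF\le2H\xi$ almost everywhere, where $\xi$ depends on $\sigma$
  only. Because $|F|\le1$, the average of $\partial_cF$ over $c$ is at most
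  $4/\epsilon$. By Jensen's inequality, the average of $H$ over $c$ is at most
  $C\sqrt{k\ell/(\epsilon(1-s))}$. Integrating over $s$, we obtain
  \begin{equation}
    \Psi(\rho_1)-\Psi(\rho_0)\le C\xi\sqrt{k\ell/\epsilon},
  \end{equation}
  and it remains to take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subsample}]
  Extend $X$ to an infinite i.i.d.\ sequence, and let $q_M$ be the empirical
  measure of its first $M$ terms. The value of $\Phi(q_M,c)$ is the same whether
  we attach kernels to points or to their indices, since kernels at a repeated
  point can be averaged. Thus
  $\max_yB[\mu_{X,y}]\le\Phi(q_N,1-\epsilon)\le\Psi(q_N)$.

  By exchangeability, $q_{M/2}$ is distributed as the empirical measure of a
  random half of the first $M$ terms. Apply Lemma~\ref{lem:halving} for
  $M=2N,4N,\dots$, and sum the errors:
  \begin{equation}
    E(\Psi(q_N))\le\limsup_{M\to\infty}E(\Phi(q_M,1))
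    +C\,\frac{r\log^2(N|\cY|)}{\sqrt{\epsilon N}}.
  \end{equation}

  It remains to show that $E(\Phi(q_M,1))\to\Phi(q,1)$. If $B$ depends on its
  points only through their cells in a finite partition of $\cX$, then
  $\Phi(\rho,1)$ is a continuous function of the cell probabilities, and the law
  of large numbers applies. In general, for $\eta>0$, choose such a function
  $B'$, with values in $[-1,1]$, for which
  $\int\max_y|B-B'|\dd q^r\le\eta$. Replacing $B$ by $B'$ changes $\Phi(\rho,1)$
  by at most $\int\max_y|B-B'|\dd\rho^r$. For $\rho=q_M$, this has expectation at
  most $\eta+r^2/M$. Let $M\to\infty$, and then $\eta\to0$.
\end{proof}

\subsection{Screened Importance Sampling}

Suppose that we are given a $q$-sample estimator with $n$ evaluations and error
at most $\epsilon\le1/14$. Clip its output to $[0,1]$, and average over its
additional randomness. Neither step increases the error. The result is a
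function $A(z_1,\dots,z_n)$ of the pairs $z_i=(x_i,f(x_i))$. If a point occurs
several times with different values, we let $A$ use the first of these values
throughout.

Let $p_t$ be the density of the absolutely continuous part of $P_t$ with respect
to $q$, and put $w_t\coloneqq\min\{p_t,2n\}$. For points $x$ and values $y$, of
any common length, the self-normalised importance sampling estimate is
\begin{equation}
  S_t(x,y)\coloneqq\frac{\sum_iw_t(x_i)y_i}{\sum_iw_t(x_i)},
\end{equation}
with $0/0=0$. Let $\cY\coloneqq\{0,1/L,\dots,1\}$ with
$L\coloneqq\lceil1/\epsilon\rceil$, and take $*\coloneqq1$ in \cref{eq:mu}. For
$x\in\cX^N$, we keep only those $t$ whose estimate never falls far below the
subsampled version of $A$:
\begin{equation}
  \cT(x)\coloneqq\Bigl\{t\colon\sum_iw_t(x_i)>0\text{ and }
  S_t(x,y)\ge A[\mu_{x,y}]-9\epsilon\text{ for all }y\in\cY^N\Bigr\}.
\end{equation}
Writing $f(x)$ for the vector of values $f(x_i)$, the \emph{screened estimator}
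is
\begin{equation}
  \est_*(x,f)\coloneqq\inf_{t\in\cT(x)}S_t(x,f(x)).
\end{equation}
If $\cT(x)$ is empty, we use the plain sample mean instead. Because $\cT(x)$
does not depend on $f$, the screened estimator is a lower envelope of linear
previsions, and so it is coherent. Here is our first main result.

\begin{theorem}\label{thm:main}
  Suppose that some $q$-sample estimator with $n$ evaluations has error at most
  $\epsilon\le1/14$. If
  \begin{equation}\label{eq:samplesize}
    N\ge Cn^2\epsilon^{-5}\log^4(n/\epsilon),
  \end{equation}
  then the screened estimator is a coherent $q$-sample estimator with $N$
  evaluations and error at most $14\epsilon$.
\end{theorem}
\begin{proof}
  \emph{Step 1: truncation.}
  Suppose that $q(D)\le1/(2n)$. With probability at least $1/2$, $A$ returns the
  same value for the gambles $1$ and $1-I_D$, where $I_D$ is the indicator of
  $D$. Their lower previsions differ by $\upr(D)$, so $\upr(D)\le4\epsilon$. Take
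  for $D$ the union of $\{p_t>2n\}$ and a $q$-null set that carries the singular
  part of $P_t$. It follows that $\int w_t\dd q\ge1-4\epsilon>0.7$. Let $Q_t$ be
  the probability measure proportional to $w_tq$. Since $w_tq\le P_t$,
  \begin{equation}\label{eq:truncation}
    |Q_t(f)-P_t(f)|\le4\epsilon\qquad\text{for }0\le f\le1.
  \end{equation}

  \emph{Step 2: self-normalisation.}
  Consider $r$ i.i.d.\ pairs $(x_i,y_i)$ from any law $\mu$ on $\cX\times[0,1]$
  with $m\coloneqq\int w_t\dd\mu\ge1/2$. Put
  $\theta\coloneqq\frac1m\int w_t(x)y\dd\mu$, and
  \begin{equation}
    a\coloneqq\frac1{rm}\sum_iw_t(x_i)(y_i-\theta),
    \qquad
    b\coloneqq1-\frac1{rm}\sum_iw_t(x_i).
  \end{equation}
  Both have mean zero and variance at most $4n/r$. Moreover $|S_t-\theta|\le1$,
  and
  \begin{equation}
    S_t-\theta=a+(S_t-\theta)b=a+ab+(S_t-\theta)b^2.
  \end{equation}
  This gives the standard bounds
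  \begin{equation}\label{eq:snis}
    E|S_t-\theta|\le4\sqrt{n/r},\qquad|E(S_t)-\theta|\le8n/r.
  \end{equation}

  \emph{Step 3: random labels.}
  Let $\kappa$ be a kernel from $\cX$ to $\cY$, with mean $\bar f(x)$ at $x$. Let
  $f_0$ be a gamble such that each $\kappa(\cdot|x)$ is supported on
  $[f_0(x),1]$. We claim that, for every $t$,
  \begin{equation}\label{eq:randomlabels}
    \lpr(f_0)-\epsilon\le A[q\otimes\kappa]\le P_t(\bar f)+\epsilon.
  \end{equation}
  Choose a measurable $\psi$ such that $\psi(x,U)$ has law $\kappa(\cdot|x)$ for
  uniform $U$, and $\psi(x,\cdot)\ge f_0(x)$. Take a refining sequence of finite
  Borel partitions of $\cX$ that separates points. Give each cell of the $j$th
  partition its own independent $U$, and define a random gamble by
  $f_j(x)\coloneqq\psi(x,U)$ on that cell. Any finitely many distinct points
  receive independent values once $j$ is large. By our convention on repeated
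  points and dominated convergence, the expected output of $A$ on $f_j$ tends to
  $A[q\otimes\kappa]$. This expected output lies within $\epsilon$ of
  $E(\lpr(f_j))$. Finally,
  $\lpr(f_0)\le E(\lpr(f_j))\le E(P_t(f_j))=P_t(\bar f)$, which proves the claim.

  \emph{Step 4: each fixed $t$ survives.}
  Let $r\coloneqq\lceil8n/\epsilon\rceil$. Let $B_t$ be the function of $r$ pairs
  that applies $A$ to the first $n$ of them, and subtracts $S_t$ applied to all
  of them. By \cref{eq:truncation,eq:snis,eq:randomlabels}, for every kernel
  $\kappa$,
  \begin{equation}
    B_t[q\otimes\kappa]
    \le(P_t(\bar f)+\epsilon)-(Q_t(\bar f)-\epsilon)\le6\epsilon.
  \end{equation}
  By Theorem~\ref{thm:subsample} and \cref{eq:samplesize}, the variable
  $Z\coloneqq\max_yB_t[\mu_{X,y}]$ has expectation at most $6.5\epsilon$.
  Changing one $X_i$ changes $Z$ by at most $2r/N$, so $\var(Z)\le r^2/N$ by the
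  Efron-Stein inequality. By Chebyshev's inequality, the event
  \begin{equation}
    Z\le7\epsilon\quad\text{and}\quad\frac1N\sum_iw_t(X_i)\ge\frac12
  \end{equation}
  fails with probability at most $4r^2/(N\epsilon^2)+50n/N\le\epsilon$. On this
  event, \cref{eq:snis} applies to $\mu=\mu_{X,y}$, for which
  $\theta=(1-\epsilon)S_t(X,y)+\epsilon$. Therefore, for all $y$,
  \begin{equation}
    A[\mu_{X,y}]\le Z+S_t(X,y)+2\epsilon\le S_t(X,y)+9\epsilon.
  \end{equation}
  We conclude that $P(t\in\cT(X))\ge1-\epsilon$ for each fixed $t$.

  \emph{Step 5: the error.}
  Let $0\le f\le1$, and let $f_0$ be $f$ rounded down to $\cY$. Put
  $U\coloneqq A[\mu_{X,f_0(X)}]$. Choose $t$ with $P_t(f)\le\lpr(f)+\epsilon$.
  Whenever $t\in\cT(X)$, the definition of $\cT(X)$ gives
  \begin{equation}
    U-9\epsilon\le\est_*(X,f_0)\le\est_*(X,f)\le S_t(X,f(X)).
  \end{equation}
  For the right hand side, we have $Q_t(f)\le\lpr(f)+5\epsilon$, and
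  $E|S_t(X,f(X))-Q_t(f)|\le\epsilon$ by \cref{eq:snis}.

  For the left hand side, let
  $\kappa_0(\cdot|x)\coloneqq(1-\epsilon)\delta_{f_0(x)}+\epsilon\delta_1$. By
  \cref{eq:randomlabels}, $A[q\otimes\kappa_0]\ge\lpr(f)-2\epsilon$. The
  expectation of $U$ lies within $n^2/N$ of $A[q\otimes\kappa_0]$, because $n$
  draws from $\mu_{X,f_0(X)}$ use distinct indices except with at most that
  probability. Also $\var(U)\le n^2/N$, as in Step~4. So
  $E|U-A[q\otimes\kappa_0]|\le\epsilon$.

  Hence, whenever $t\in\cT(X)$,
  \begin{equation}
    |\est_*(X,f)-\lpr(f)|
    \le11\epsilon+|S_t(X,f(X))-Q_t(f)|+|U-A[q\otimes\kappa_0]|.
  \end{equation}
  The complementary event contributes at most $\epsilon$ to the expectation.
\end{proof}

Observe that no union bound over $\cT$ was needed. Screening protects the
estimate from below for all $t$ at once, and a single surviving $t$ protects it
from above. This is why the size of the credal set plays no role.

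To see that screening matters, let $q$ be uniform on $[0,1]$. Let the $P_t$ be
the uniform distributions on finite unions of rational intervals of total length
$1/2$. Then $\lpr(f)$ is the mean of the lower half of the distribution of $f$,
and its empirical counterpart has error $O(n^{-1/2})$. So
Theorem~\ref{thm:main} applies for every $\epsilon$. The unscreened envelope
instead equals $\min_if(X_i)$ almost surely, and is inconsistent.

The theorem also covers iterative importance sampling
\cite{troffaes2017,troffaes2018}, provided that each draw uses fresh random
numbers and each sampling distribution is at most $K$ times $q$. Indeed, by
rejection sampling, $n$ such draws can be extracted from
$\lceil Kn/\epsilon\rceil$ draws from $q$, except with probability at most
$\epsilon$.

\subsection{Normal Example}

The next theorem shows that the square in \cref{eq:samplesize} is needed by
every coherent $q$-sample estimator. Its first half uses the known fact that the
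length of a $d$-dimensional regression vector can be estimated from about
$\sqrt d$ observations; see for instance \cite{kong2018}.

\begin{theorem}\label{thm:sharp}
  Let $0<\beta\le1/8$. On $\reals^d$, let $q=N(0,I)$ and $P_t=N(t,I)$ for
  $|t|\le\beta$. There is a $q$-sample estimator with
  $n=\lceil8\sqrt d/\beta^4\rceil$ evaluations and error at most $3\beta^2$. For
  large $d$, every coherent $q$-sample estimator with $N\le d/100$ evaluations
  has error at least $\beta/16$.
\end{theorem}

For small fixed $\beta$, the ratio between the two errors is as large as we
like, and $d$ is of order $n^2$.

\begin{proof}
  Let $b(f)\coloneqq\int xf(x)\dd q(x)$. We have
  $\int(p_t(x)-1-t\cdot x)^2\dd q(x)=e^{|t|^2}-1-|t|^2\le\beta^4$. So, for
  $|f|\le1$,
  \begin{equation}\label{eq:linearised}
    \bigl|\lpr(f)-q(f)+\beta|b(f)|\bigr|\le\beta^2.
  \end{equation}
  Let $U$ be the average of $f(X_i)f(X_j)X_i\cdot X_j$ over $i\ne j$. It has mean
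  $|b(f)|^2\le1$ and variance at most $4/n+4d/n^2\le\beta^4$. Hence
  $E\bigl|\sqrt{U^+}-|b(f)|\bigr|\le\beta$. The sample mean minus
  $\beta\sqrt{U^+}$ therefore has error at most $3\beta^2$.

  Now consider a coherent estimator with error $\eta$. By coherence, its expected
  absolute error is at most $2\eta$ whenever $|f|\le1$. We compare two random
  gambles, both independent of the seed. The first is
  \begin{equation}
    f(x)\coloneqq\operatorname{erf}\Bigl(\frac{a\cdot x}{\sqrt2\,|x|}\Bigr),
    \qquad a\sim N(0,I).
  \end{equation}
  Here $q(f)=0$. As $d\to\infty$, $E(b(f)\cdot a/|a|)$ tends to
  $E(G\operatorname{erf}(G/\sqrt2))=1/\sqrt\pi$, where $G$ is standard normal. The
  second gamble $g$ is an independent random sign on each cell of a finite
  partition whose cells have probability at most $d^{-3}$. Here $E(q(g))=0$, and
  $E|b(g)|^2\le d^{-2}$ by the Cauchy-Schwarz inequality on each cell. By
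  \cref{eq:linearised}, for large $d$,
  \begin{equation}
    E(\lpr(g))-E(\lpr(f))\ge0.55\beta-2\beta^2\ge0.3\beta.
  \end{equation}

  Call the sample good if its points lie in distinct cells, and the Gram matrix
  $\Sigma$ of the vectors $X_i/|X_i|$ satisfies $\Sigma\le2I$. This has
  probability tending to one. Indeed, with probability tending to one, all
  $|X_i|$ exceed $0.9\sqrt d$, and the matrix with rows $X_i$ has norm at most
  $1.2\sqrt d$ \cite[Theorem~II.13]{davidson2001}.

  Fix a good sample. The vector $Z$ with entries $a\cdot X_i/|X_i|$ has law
  $N(0,\Sigma)$. Let $Z'\sim N(0,2I-\Sigma)$ be independent of $Z$; its entries
  have variance one. The signs of the entries of $Z+Z'$ are independent, so they
  have the law of $g(X)$. Their conditional expectation given $Z$ is $f(X)$. By
  Jensen's inequality, the expected estimate for $f$ is at least the expected
  estimate for $g$. Hence $4\eta\ge0.3\beta P(\text{good})\ge\beta/4$ for large
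  $d$.
\end{proof}

\section{Dependent Samples}
\label{sec:dependent}

Many simulation methods evaluate the gamble at several transformations of one
random point. Antithetic variates and randomly shifted lattice rules are
familiar cases. In this section, we show that methods of this type can estimate
lower previsions that are out of reach of every coherent estimator, however it
chooses its points.

\subsection{Two Random Events}

Let $R_1,\dots,R_d$ be measure preserving Borel bijections of a standard Borel
probability space $(\Omega,\pi)$. They define a bipartite graph on a left and a
right copy of $\Omega$, in which the edge $(u,j)$ joins the left vertex $u$ to the
right vertex $R_ju$. Let $\lambda$ be the product of $\pi$ and counting measure on
the edges, so $\lambda$ has total mass $d$. Integrals over the vertices are taken
with respect to $\pi$ on each of the two copies.

\begin{definition}
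  The graph is \emph{$(N,b)$-sparse} if the edges in any set of at most $N$ edges
  can each be assigned to one of their endpoints, in such a way that no vertex
  receives more than $b$ edges.
\end{definition}

A forest is $(N,1)$-sparse for all $N$: root each finite tree, and assign each
edge to the endpoint that is further from the root. We obtain a forest, for
instance, if $\Omega$ is the rotation group $SO(3)$ with its uniform distribution,
and the $R_j$ are left multiplications by free generators of a free subgroup.

Fix $0<p\le1$ and a finite Borel partition of $\Omega$. We define two random sets
of edges.
\begin{itemize}
\item The set $D_1$ includes each set of the form $\text{cell}\times\{j\}$
  independently with probability $p$.
\item On each side, each cell tosses $b$ coins, all independent and with success
  probability $p$. A vertex is \emph{marked} if one of the coins of its cell
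  succeeds. The set $D_2$ consists of the edges with a marked endpoint.
\end{itemize}
The edges of $D_1$ are spread out, whereas those of $D_2$ gather around few
vertices. Even so, a coherent estimator must on average regard $D_2$ as the larger
event. The coupling that shows this is a form of the fixed-end trick
\cite[Section~3]{mester2013}.

\begin{lemma}\label{lem:domination}
  Suppose that the graph is $(N,b)$-sparse, and that $\cX$ contains the set of
  edges. Let $f_D\coloneqq h+\gamma I_D$, where the gamble $h$ and the constant
  $\gamma>0$ are such that $0\le f_D\le1$ for all sets of edges $D$. Suppose that,
  for every partition,
  \begin{equation}
    E(\upr(f_{D_1}))-E(\upr(f_{D_2}))\ge\Delta.
  \end{equation}
  Then every coherent estimator with $N$ evaluations has error at least
  $\Delta/2$.
\end{lemma}
\begin{proof}
  The conjugate $\est^*(\omega,f)\coloneqq1-\est(\omega,1-f)$ is monotone, and
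  estimates $\upr$ with the same error $\eta$. By Lemma~\ref{lem:rigid}, it depends
  on $D$ only through a set $S$ of at most $N$ edges, determined by $\omega$. Call
  $\omega$ good if the partition separates the points of $\Omega$ that occur as
  endpoints of these edges.

  Fix a good $\omega$. The edges of $S$ belong to $D_1$ independently with
  probability $p$. By sparsity, we can give each of them its own coin at one of
  its endpoints. The edges whose own coin succeeds form a subset of $D_2\cap S$
  that has the law of $D_1\cap S$. By monotonicity, given $\omega$, the expectation
  of $\est^*(\omega,f_{D_1})$ is at most that of $\est^*(\omega,f_{D_2})$. As
  $\omega$ is independent of the random sets, it follows that
  $2\eta\ge\Delta P(\text{good})$. Along a refining sequence of partitions that
  separates points, $P(\text{good})$ tends to one.
\end{proof}

\subsection{A Credal Set with Marginal Constraints}

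Let $\cX\coloneqq\Omega\times\{0,1,\dots,d\}$. Think of a state $u$ with known
distribution $\pi$. Through an unknown mechanism, it is either discarded ($j=0$)
or sent to $R_ju$. All we know is that the probability of arriving in any Borel
set is at most its measure under $\pi$. Our credal set consists of all probability
measures on $\cX$ that satisfy these two assessments. It is a relative of the
classical set of joint distributions with given marginals.

\begin{theorem}\label{thm:marginal}
  For this credal set, the following holds.
  \begin{enumerate}
  \item For every $\epsilon>0$, there is an estimator with error at most
    $\epsilon$, whose number of evaluations depends only on $d$ and $\epsilon$.
  \item If the graph is $(N,b)$-sparse with $1\le b\le d$, then every coherent
    estimator with $N$ evaluations has error at least
    $\frac12-\frac32(b/d)^{1/3}$.
  \end{enumerate}
\end{theorem}

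On $SO(3)$, the second part holds with $b=1$ for every $N$. The constant estimate
$1/2$ has error $1/2$, so for large $d$, no amount of simulation is of much use to
a coherent estimator.

\begin{proof}
  For a function $w$ on the edges, let $\deg_w(v)$ be its sum over the edges at the
  vertex $v$. The members of the credal set correspond to the densities $w\ge0$ on
  the edges with $\deg_w\le1$ almost everywhere. So, with
  $g(u,j)\coloneqq f(u,j)-f(u,0)$,
  \begin{equation}
    \upr(f)=\int f(u,0)\dd\pi(u)+\nu(g),
    \qquad
    \nu(g)\coloneqq\sup_{w\ge0,\ \deg_w\le1}\int wg\dd\lambda.
  \end{equation}
  For $|g|\le1$, we can replace the constraint by a penalty:
  \begin{equation}\label{eq:penalty}
    \nu(g)=\sup_{0\le w\le1}J(w),
    \qquad
    J(w)\coloneqq\int wg\dd\lambda-\int(\deg_w-1)^+\dd\pi.
  \end{equation}
  Indeed, divide $w$ on each edge by the largest of $1$ and the degrees of its two
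  endpoints. The result satisfies the constraint, and the mass removed is at most
  the penalty.

  (1) The functional $J$ is concave on $L^2(\lambda)$. A supergradient at $w$ is
  given on each edge by $g$ minus the number of endpoints with $\deg_w>1$. Its norm
  is at most $3\sqrt d$, and the set $\{0\le w\le1\}$ has diameter $\sqrt d$. Start
  from $w_1=0$. Repeatedly add $1/(3\sqrt K)$ times the supergradient, and clip to
  $[0,1]$. The standard bound for the projected subgradient method
  \cite[Theorem~3.2 and its proof]{bubeck2015} gives
  \begin{equation}
    0\le\nu(g)-\frac1K\sum_{k=1}^KJ(w_k)\le\frac{3d}{\sqrt K}.
  \end{equation}
  Each update on an edge involves only that edge and the adjacent ones. So
  $\upr(f)$ lies within $3d/\sqrt K$ of the integral over $u$ of a function bounded
  by $3d+1$. This function depends on $f$ only at the points $(Ru,j)$, where $R$ is
  a product of at most $2K+1$ of the $R_i$ and their inverses. Take $K$ large, and
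  estimate the integral by a sample mean. Applying this to $1-f$ gives an estimator
  for $\lpr(f)$.

  (2) Let $p\coloneqq(b^2d)^{-1/3}$, so that $pd\ge1$. Take $g=I_{D_1}$ and
  $w=I_{D_1}/(pd)$ in \cref{eq:penalty}. The edges at any vertex have distinct
  indices $j$. So $pd\deg_w$ is binomial with parameters $d$ and $p$, and
  $E((\deg_w-1)^+)\le1/(2\sqrt{pd})$. Hence
  \begin{equation}
    E(\upr(D_1))\ge1-1/\sqrt{pd}=1-(b/d)^{1/3}.
  \end{equation}
  On the other hand, $\upr(D_2)$ is at most the measure of the marked vertices, so
  \begin{equation}
    E(\upr(D_2))\le2bp=2(b/d)^{1/3}.
  \end{equation}
  Now apply Lemma~\ref{lem:domination} with $f_D=I_D$.
\end{proof}

Giving up monotonicity does not help. List each $R_j$ twice, with indices $(j,+)$
and $(j,-)$. Let $\xi(u,j)$ be an independent random sign on each set
$\text{cell}\times\{j\}$, and put
\begin{equation}
  f_D(u,0)\coloneqq\tfrac12,
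  \qquad
  f_D(u,j,\pm)\coloneqq\tfrac12\bigl(1\pm\xi(u,j)I_D(u,j)\bigr).
\end{equation}
Then $\upr(f_D)=(1+\nu(I_D))/2$. Under the coupling in
Lemma~\ref{lem:domination}, the observed values of $f_{D_1}$ arise from those of
$f_{D_2}$ by averaging over the signs outside $D_1$. So Jensen's inequality can
replace monotonicity in that proof, and every concave estimator has error at least
$\frac14-\frac34(b/d)^{1/3}$. This covers all lower envelopes of linear
estimators, even with unnormalised or negative weights.

Nor is the phenomenon tied to infinite spaces.

\begin{theorem}\label{thm:finite}
  For every $d\ge2$ and $m\ge1$, there is a credal set on $(d+1)m$ points with the
  following properties. Any error $\epsilon>0$ can be reached with a number of
  evaluations that does not depend on $m$. Every coherent estimator with at most
  $m/(80d^2)$ evaluations has error at least $\frac12-2d^{-1/3}$.
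\end{theorem}
\begin{proof}
  Let $\pi$ be uniform on $m$ points, and let the $R_j$ be independent uniformly
  random permutations. For $1\le s\le m/(40d^2)$, the expected number of sets of
  $s$ vertices that span at least $2s$ edges is at most
  \begin{equation}
    \binom{2m}s\binom{ds}{2s}\Bigl(\frac sm\Bigr)^{2s}
    \le\Bigl(\frac{e^3d^2s}{2m}\Bigr)^s\le3^{-s}.
  \end{equation}
  So we can choose the $R_j$ such that there are no such sets. Then any
  $N\le m/(80d^2)$ edges touch at least $N/2$ vertices. By Hall's marriage theorem,
  the graph is $(N,2)$-sparse for these $N$, and Theorem~\ref{thm:marginal}
  applies.
\end{proof}

\subsection{Amenability}

We now identify which transformations cause the problem. Let a countable group
$\Gamma$ act freely on $(\Omega,\pi)$ by measure preserving Borel bijections.
Consider credal sets on $\Omega\times\{0,\dots,d\}$, for arbitrary $d$. An
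\emph{orbit estimator} fixes a finite set $S\subseteq\Gamma$, draws
$u_1,\dots,u_n$ independently from $\pi$, and evaluates the gamble at all points
$(Ru_i,j)$ with $R\in S$.

Recall that $\Gamma$ is \emph{amenable} if there is a translation invariant linear
prevision on its gambles. We need two classical results.
\begin{itemize}
\item If $\Gamma$ is amenable, then outside an invariant null set, the relation of
  lying in the same orbit is an increasing union of Borel equivalence relations
  with finite classes \cite{ornstein1980}.
\item If $\Gamma$ is not amenable, then the average of the translations by some
  finite set of its elements has norm less than one on $\ell^2(\Gamma)$
  \cite{kesten1959}.
\end{itemize}

\begin{theorem}\label{thm:amenable}
  If $\Gamma$ is amenable, and a lower prevision has an orbit estimator with error
  at most $\epsilon\le1/28$, then it has a coherent orbit estimator with error at
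  most $28\epsilon$.

  If $\Gamma$ is not amenable, then for every $\delta>0$ there is a lower prevision
  that has orbit estimators with arbitrarily small error, but for which every
  coherent estimator of any kind has error at least $\frac12-\delta$.
\end{theorem}
\begin{proof}
  We first note that Theorem~\ref{thm:main} extends to blocks. Suppose that the
  possibility space is $\cX'\times\{1,\dots,K\}$, and that each draw $x$ from a
  measure $q$ on $\cX'$ reveals all $K$ values $f(x,\cdot)$. Use the label set
  $\cY^K$, with $*=(1,\dots,1)$. Define $w_t$ from the marginal of $P_t$ on $\cX'$.
  In $S_t$, replace the vector $y_i$ by its mean under the conditional distribution
  of $P_t$ given $x_i$. With means, rounding and inequalities read coordinatewise,
  the five steps of the proof are unchanged, except that the required $N$ now also
  depends on $K$.

  Let $\Gamma$ be amenable, and consider an orbit estimator with parameters $S$ and
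  $n$. Choose a Borel subrelation of the orbit relation, with finite classes $[u]$,
  such that $Su\subseteq[u]$ except with probability $\epsilon/(2n)$. Next, choose a
  finite $S'\subseteq\Gamma$ containing the identity, so large that the classes
  containing some $u$ with $[u]\not\subseteq S'u$ have total probability at most
  $\epsilon/(2n)$. Split those classes into singletons.

  The classes form a standard Borel space $\cX'$. Let $q$ be the law of $[u]$. By
  enumerating each $[u]\times\{0,\dots,d\}$, we identify the possibility space with
  a Borel subset of $\cX'\times\{1,\dots,K\}$, where $K=(d+1)|S'|$. Because the
  action preserves $\pi$, the point $u$ is uniform on $[u]$ given $[u]$. So $n$
  blocks drawn from $q$ allow us to simulate the orbit estimator, except with
  probability $\epsilon$. This gives a block estimator with error at most
  $2\epsilon$, and hence a coherent one with error at most $28\epsilon$. We apply
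  the latter to a gamble on the original space by filling the unused positions of
  each block with its first value, which preserves coherence. Since
  $[u]\subseteq S'u$, the result is an orbit estimator.

  Now let $\Gamma$ be non-amenable, and let $0<\eta<1/2$. Taking a high power of
  the average in Kesten's theorem, we find $R_1,\dots,R_d\in\Gamma$, with
  repetitions allowed and $d\ge1/\eta$, whose sum has norm at most $\eta d$ on
  $\ell^2(\Gamma)$. Every orbit is a copy of $\Gamma$. So finite sets $U$ and $V$ of
  left and right vertices span at most $\eta d\sqrt{|U||V|}\le\eta d(|U|+|V|)$
  edges. By Hall's theorem, the graph is $(N,b)$-sparse for all $N$, with
  $b=\lceil\eta d\rceil\le2\eta d$. Apply Theorem~\ref{thm:marginal} with $\eta$
  small, and note that the estimators in its first part are orbit estimators.
\end{proof}

Abelian groups are amenable, so schemes based on random shifts fall on the
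positive side.

\subsection{Unbiased Case}

The estimators in Theorem~\ref{thm:marginal} converge slowly, so one might suspect
that coherence only fails for lower previsions that are hard to estimate anyway.
Our last theorem rules this out.

\begin{theorem}\label{thm:unbiased}
  There is a credal set with the following properties. Its lower prevision has an
  estimator with finitely many evaluations that is unbiased for every gamble, and
  uniformly bounded for $0\le f\le1$. Every coherent estimator, with any number of
  evaluations, has error at least $10^{-5}$.
\end{theorem}

Averaging independent copies of the unbiased estimator gives the usual Monte Carlo
rate $n^{-1/2}$, along with the usual confidence intervals.

\begin{proof}
  Use the forest on $SO(3)$, with $d=100$ and $b=1$.

  \emph{Step 1: a convex functional of finite range.}
  Let $\phi$ be an even polynomial, convex on $\reals$, with $\phi(0)=0$,
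  $\phi(1)\ge0.9$, and $|\phi'|\le1$ on $[-2d,2d]$. For instance, take $\phi''(x)$
  proportional to $(4d^2-x^2)^{2m}$, with $\phi'(2d)=1$ and $m$ large. For a bounded
  Borel function $a$ on the edges, let $A_a$ be the adjacency operator of the forest
  with edge weights $a$. For a polynomial $M$ in such operators, let $\tau(M)$ be the
  integral of its diagonal over the vertices. Because the $R_j$ preserve $\pi$,
  $\tau$ is a positive trace. Define
  \begin{equation}
    G(a)\coloneqq\tau(\phi(A_a))\ge0.
  \end{equation}
  Let $\gamma_a(e)$ be twice the entry of $\phi'(A_a)$ at the two endpoints of the
  edge $e$. Then
  \begin{equation}\label{eq:klein}
    G(a')\ge G(a)+\int\gamma_a(a'-a)\dd\lambda.
  \end{equation}
  This is Klein's inequality. Indeed, left multiplication by $A_a$ and right
  multiplication by $A_{a'}$ are commuting self-adjoint operators on $L^2(\tau)$. So
  $\tau(\psi_1(A_a)\psi_2(A_{a'}))$ is the integral of $\psi_1(x)\psi_2(y)$ against a
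  fixed positive measure, and we integrate $\phi(y)-\phi(x)-\phi'(x)(y-x)\ge0$.

  Now let $0\le a\le1$. Then $\|A_a\|\le d$, so $|\gamma_a|\le2$. In a forest, every
  walk between the endpoints of $e$ crosses $e$, so $\gamma_a(e)=0$ whenever
  $a(e)=0$. Likewise, a closed walk crosses each edge an even number of times, so $G$
  is unaffected by changing signs of weights. Changing the sign of $a$ on
  $\{\gamma_a<0\}$ in \cref{eq:klein} shows that $\gamma_a\ge0$ almost everywhere.

  \emph{Step 2: the credal set.}
  Let $\cX$ consist of the edges and two further points $\alpha$ and $\beta$.
  Consider all pairs $(w,c)$, with $w$ a function on the edges, such that
  $0\le w\le2$, $0\le c\le2d$, and
  \begin{equation}\label{eq:admissible}
    \int wa\dd\lambda-c\le G(a)\qquad\text{whenever }0\le a\le1.
  \end{equation}
  To each pair we associate the probability measure with density $w/(4d)$ on the
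  edges, mass $c/(4d)$ at $\beta$, and the remaining mass at $\alpha$. With
  $g\coloneqq f-f(\alpha)$ and $s\coloneqq f(\alpha)-f(\beta)$, we have
  \begin{equation}
    \upr(f)=f(\alpha)+\frac1{4d}\sup_{w,c}\Bigl(\int wg\dd\lambda-cs\Bigr).
  \end{equation}
  If $s\le0$, the supremum is $2\int g^+\dd\lambda-2ds$, attained at $w=2I_{\{g>0\}}$
  and $c=2d$. If $s>0$, let $a$ be $g/s$ clipped to $[0,1]$. We claim that the
  supremum is
  \begin{equation}\label{eq:supremum}
    sG(a)+2\int(g-s)^+\dd\lambda.
  \end{equation}
  This is an upper bound by \cref{eq:admissible}, because $g\le sa+(g-s)^+$. To attain
  it, take $w=2$ on $\{g>s\}$ and $w=\gamma_a$ elsewhere, and take
  $c=\int wa\dd\lambda-G(a)$. On $\{g>s\}$ we have $a=1$ and $w\ge\gamma_a$. So
  \cref{eq:klein} remains true with $w$ in place of $\gamma_a$ whenever $0\le a'\le1$,
  and this is \cref{eq:admissible}. The case $a'=0$ gives $c\ge0$, and $G\ge0$ gives
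  $c\le2d$. Since $w=0$ on $\{g<0\}$, this pair yields the value in
  \cref{eq:supremum}.

  In both cases, $\upr(f)$ is the integral over $u\in\Omega$ of a function that is
  uniformly bounded for $0\le f\le1$. As $\phi$ is a polynomial, this function depends
  on $f$ only at $\alpha$, at $\beta$, and on the edges within a fixed distance of the
  two copies of $u$. Evaluating it at one random $u$ gives an unbiased estimator for
  $\upr$, and hence one for $\lpr$.

  \emph{Step 3: the lower bound.}
  Let $f_D$ equal $(1+I_D)/2$ on the edges, $1/2$ at $\alpha$, and $0$ at $\beta$. Then
  \begin{equation}
    \upr(f_D)=\frac12+\frac{G(I_D)}{8d}.
  \end{equation}
  Take $p\coloneqq1/(20d)$. A given edge is an isolated edge of $D_1$ with probability
  at least $p(1-2dp)=0.9p$. The diagonal of $\phi(A_{I_{D_1}})$ is non-negative, and
  equals $\phi(1)$ at both endpoints of an isolated edge. So
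  \begin{equation}
    E(G(I_{D_1}))\ge2d\times0.9p\times0.9=162p.
  \end{equation}

  Split $D_2$ into the set $D'$ of edges whose left endpoint is marked, and the
  remainder $D''$. Let $A$ be the adjacency operator with weights $2I_{D'}$. Because
  $\phi$ is even with $\phi(0)=0$, and $\tau$ is a trace, the left and right vertices
  contribute equally to $\tau(\phi(A))$. The diagonal of $\phi(A)$ vanishes at
  unmarked left vertices. At a marked left vertex $v$, it is at most
  $|A|(v,v)\le\sqrt{A^2(v,v)}\le2\sqrt d$. So $E(G(2I_{D'}))\le4\sqrt d\,p$. The same
  holds for $D''$, using the right vertices. By convexity, $E(G(I_{D_2}))\le40p$.

  Lemma~\ref{lem:domination} now applies for every $N$, with
  $\Delta=122p/(8d)>2\times10^{-5}$.
\end{proof}

\subsection{Open Questions}
\label{sec:openquestions}

We have counted evaluations of the gamble, and not computing time. Membership of
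$\cT(x)$ involves exponentially many inequalities. For which credal sets can these
be replaced by a few diagnostics, such as the effective sample size?

Theorems~\ref{thm:main} and~\ref{thm:sharp} settle the exponent of $n$. We have not
tried to optimise the factor $14$, the logarithms, or the power of $\epsilon$. Can
the factor be brought arbitrarily close to one at quadratic cost?

Our negative results concern the worst case over gambles. They rule out guaranteed
sample sizes, but not convergence for each fixed gamble at a speed that depends on
that gamble. Which restrictions on the gambles restore a guarantee? Does
$2$-monotonicity of the lower prevision ensure that coherence is attainable?

\section{Conclusion}
\label{sec:conclusion}

We asked whether anything is lost by estimating a lower prevision through a lower
envelope of weighted means. For independent samples from a reference distribution,
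the loss is at most a squaring of the sample size, up to logarithms at fixed
accuracy, and this squaring can be necessary. In that setting, screened
self-normalised importance sampling is a universal method: if it cannot be made
accurate, then nothing else can.

For dependent samples, the envelope design is a real restriction. Along orbits of
amenable groups, it still reaches everything that can be estimated. For every other
countable group, there are lower previsions that can be simulated to any guaranteed
accuracy, but only by estimators that are not coherent.

\begin{thebibliography}{99}

\bibitem{aichele2025}
M.~Aichele, I.~Cialenco, D.~Jelito, and M.~Pitera.
Coherent estimation of risk measures.
arXiv:2510.05809, 2025.

\bibitem{audibert2009}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari.
Exploration-exploitation tradeoff using variance estimates in multi-armed bandits.
\emph{Theoretical Computer Science}, 410:1876--1902, 2009.

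\bibitem{bernasconi2026}
M.~Bernasconi, M.~Castiglioni, A.~Celli, G.~Farina, and G.~Malavolta.
A subsampling theorem for constraint satisfaction problems with large arity.
arXiv:2608.00203, 2026.

\bibitem{blanc2025}
G.~Blanc and G.~Valiant.
Adaptive and oblivious statistical adversaries are equivalent.
In \emph{Proceedings of STOC}, 2025. arXiv:2410.13548.

\bibitem{bubeck2015}
S.~Bubeck.
Convex optimization: algorithms and complexity.
\emph{Foundations and Trends in Machine Learning}, 8:231--357, 2015.

\bibitem{carenini2026}
G.~Carenini and C.~Seth.
Testing implies distance estimation with polynomial loss.
arXiv:2611.04276, 2026.

\bibitem{davidson2001}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366.
North-Holland, 2001.

\bibitem{decadt2019}
A.~Decadt, G.~de~Cooman, and J.~De~Bock.
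Monte Carlo estimation for imprecise probabilities: basic properties.
In \emph{Proceedings of ISIPTA}, PMLR 103:135--144, 2019.

\bibitem{hoeffding1948}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem{kania2026}
T.~Kania.
Coherent risk from finite models.
arXiv:2602.00784, 2026.

\bibitem{kesten1959}
H.~Kesten.
Full Banach mean values on countable groups.
\emph{Mathematica Scandinavica}, 7:146--156, 1959.

\bibitem{kong2018}
W.~Kong and G.~Valiant.
Estimating learnability in the sublinear data regime.
In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{mester2013}
P.~Mester.
Invariant monotone coupling need not exist.
\emph{Annals of Probability}, 41(3A):1180--1190, 2013.

\bibitem{moral1996}
S.~Moral and N.~Wilson.
Importance sampling Monte-Carlo algorithms for the calculation of Dempster-Shafer
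belief.
In \emph{Proceedings of IPMU}, 1996.

\bibitem{nguyen2008}
H.~N. Nguyen and K.~Onak.
Constant-time approximation algorithms via local improvements.
In \emph{Proceedings of FOCS}, pages 327--336, 2008.

\bibitem{oberguggenberger2009}
M.~Oberguggenberger, J.~King, and B.~Schmelzer.
Classical and imprecise probability methods for sensitivity analysis in
engineering: a case study.
\emph{International Journal of Approximate Reasoning}, 50:680--693, 2009.

\bibitem{oneill2009}
B.~O'Neill.
Importance sampling for Bayesian sensitivity analysis.
\emph{International Journal of Approximate Reasoning}, 50:270--278, 2009.

\bibitem{ornstein1980}
D.~S. Ornstein and B.~Weiss.
Ergodic theory of amenable group actions. I: The Rohlin lemma.
\emph{Bulletin of the American Mathematical Society}, 2:161--164, 1980.

\bibitem{parnas2007}
M.~Parnas and D.~Ron.
Approximating the minimum vertex cover in sublinear time and a connection to
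distributed algorithms.
\emph{Theoretical Computer Science}, 381:183--196, 2007.

\bibitem{troffaes2017}
M.~C.~M. Troffaes.
A note on imprecise Monte Carlo over credal sets via importance sampling.
In \emph{Proceedings of ISIPTA}, PMLR 62, 2017.

\bibitem{troffaes2018}
M.~C.~M. Troffaes.
Imprecise Monte Carlo simulation and iterative importance sampling for the
estimation of lower previsions.
\emph{International Journal of Approximate Reasoning}, 101:31--48, 2018.

\bibitem{walley1991}
P.~Walley.
\emph{Statistical Reasoning with Imprecise Probabilities}.
Chapman and Hall, 1991.

\end{thebibliography}

\end{document}
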